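# Concise Polyhedral Outer Approximations Are Local

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured predictors are often trained over a polynomial-size linear program (LP) that relaxes the output polytope. We determine what such relaxations can achieve on sparse factor graphs. Take any outer polytope of size $n^c$ on $n$ variables, any bounded-degree graph, and any marginals that are consistent up to distance $R=(c/\epsilon)^{O(c)}$. We prove that, for almost every numbering of the variables, the polytope contains a point within $\epsilon$ of those marginals on every factor. The exponent of $1/\epsilon$ is optimal up to a constant factor. As a result, a single constant-radius predictor, trained in linear time, matches the max-margin risk guarantee of all polytopes of that size, up to a small error per variable. A task can be learned with bounded local scores and some concise relaxation exactly when it can be predicted locally. The guarantee for the predictor also holds under the tree constraint of dependency parsing.

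## 1. Introduction

When inference in a structured model is intractable, a common remedy is to optimize over a concise outer polytope. Martins et al. (2009) bounded the risk of the resulting max-margin learner by the worst-case distance between the outer and the exact polytope. They asked for polyhedral characterizations that give tighter bounds, and for conditions under which the approximation gap disappears. Kulesza and Pereira (2007) had shown that a particular relaxation can fail on separable data, and Meshi et al. (2016) later explained why relaxed training favors tight solutions.

These analyses take the relaxation as given. A designer, however, may add flows, auxiliary variables, and any polynomial number of inequalities on distant outputs. The underlying question is which tasks can be learned with *some* concise polytope.

Complexity theory answers the worst-case form of this question. For constraint satisfaction, polynomial-size LPs have the worst-case gaps of the Sherali–Adams hierarchy (Chan et al., 2016; Kothari et al., 2017). These are the gaps of the basic LP (Ghosh & Tulsiani, 2018), which local algorithms attain (Yoshida, 2011). Exponential or nearly exponential lower bounds are now known even for semidefinite programs (Kothari & Lin, 2026; Pelleriti & Pokutta, 2026). All of these lower bounds construct their own hard instances, by padding, by gadgets, or from specially chosen constraint systems. In learning, the graph and the scores come from the data. On a given instance a concise LP may be far stronger than the basic LP, and the results above do not say how strong it can be.

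This paper gives a characterization that holds instance by instance. Its contributions are:

- We prove that every concise outer polytope is, up to $\epsilon$, no tighter than consistency at a constant radius (Theorem 3). The graph, the labels and the number of variables are left unchanged. We also determine the optimal radius, $\epsilon^{-\Theta(c)}$.
- We give one local predictor whose risk is bounded by the best relaxed hinge risk over all polytopes of size $n^c$ (Theorem 6). This yields necessary and sufficient conditions for closing the approximation gap and for approximate algorithmic separability with bounded scores (Corollary 7).
- We extend the predictor's guarantee to dependency parsing. We also exhibit a task that a small semidefinite program separates with constant margin, but on which no concise LP with bounded local scores can guarantee more than random guessing.

Sec. 2 sets up the framework, and Sec. 3 contains the main theorem and its consequences for learning. Sec. 4 treats parsing, Sec. 5 gives the examples, and Sec. 6 concludes.

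## 2. Structured Classification and Outer Polytopes

Fix integers $q,a\ge2$. Let $\Sigma\triangleq\{0,\dots,q-1\}$ and $\mathcal Y\triangleq\Sigma^n$. A **part** is an assignment to a nonempty set $C\subseteq[n]$ with $|C|\le a$. For a vector $z$ indexed by parts, $z_C$ is its block on $C$. Let $\zeta(y)$ be the indicator vector of the parts of $y$, and let $\mathcal Z\triangleq\operatorname{conv}\zeta(\mathcal Y)$.

An **outer polytope** is a polytope $\bar{\mathcal Z}\supseteq\mathcal Z$ whose points have probability vectors as blocks. Imposing this last condition only tightens a relaxation, and costs $O(n^a)$ inequalities. The **size** of $\bar{\mathcal Z}$ is the least number of inequalities in an LP that projects onto it, with auxiliary variables and equations free of charge. It is **concise** if its size is at most $n^c$ for a constant $c$. We use one fact about size (Yannakakis, 1991): if $\bar{\mathcal Z}$ has size $N$, then any matrix of slacks of valid inequalities at points of $\bar{\mathcal Z}$ is a sum of at most $N+1$ nonnegative rank-one matrices.

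Permutations of $[n]$ act by $(\pi y)_{\pi(v)}=y_v$, and likewise on part vectors. Optimizing over $\pi\bar{\mathcal Z}$ means presenting the variables to the LP in a different order. Throughout, $\pi$ is uniformly random, which prevents a polytope from having the answer to one instance built in. For a relaxation that does not depend on the numbering, $\pi$ can be ignored.

Let $G$ be a graph on $[n]$. By **cliques** we mean those with at most $a$ vertices, including single vertices. Put $\|z\|_G\triangleq\max_C\|z_C\|_1$, where $C$ ranges over cliques. For $B\ge1$, a score vector $\theta$ is **$B$-bounded** if it is supported on cliques and $\sum_{C\ni v}\|\theta_C\|_\infty\le B$ for every $v$. The Hamming loss and the relaxed hinge loss over a set $P\ni\zeta(y)$ are

$$\ell(z;y)\triangleq\sum_v\bigl(1-z_v(y_v)\bigr),\qquad r_P(\theta,y)\triangleq\max_{z\in P}\ \theta^\top(z-\zeta(y))+\ell(z;y).$$

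Relaxed training minimizes $r_P$. Its guarantee comes from the inequality

$$\ell(z;y)\le r_P(\theta,y)+\theta^\top(\zeta(y)-z)\qquad(z\in P).\tag{1}$$

Call a nonempty set **$(k,R)$-local** if it has at most $k$ vertices and diameter at most $R$ in $G$. The **local polytope** $\mathcal M_{k,R}(G)$ consists of the families of distributions $\mu_S$ on $\Sigma^S$, one for each local set $S$, that agree under marginalization. Dropping the bound on cardinality gives $\mathcal M_R(G)$. Dropping the bound on diameter gives the polytope $\mathcal S_k$ of Sherali and Adams (1990). For $k\ge a$, the latter projects to an outer polytope of size $O(n^k)$.

All parameters except $n$ and the sample size $m$ are fixed. Estimates as $n\to\infty$ may depend on these parameters, but are uniform over graphs, polytopes, scores and distributions.

## 3. Learning with Concise Relaxations

### 3.1. Locality Bounds

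We first extend local marginals to all small sets. We then transfer them to an arbitrary concise polytope.

The first step uses the consistent partitions of Charikar et al. (2009) and Ghosh and Tulsiani (2018), with the ball carving of Charikar et al. (1998). Those partitions were built for locally tree-like graphs. We remove this restriction with a theorem of Deza and Maehara (1990): if $(S,d)$ is a finite metric space and $0<\alpha\le0.72/|S|$, then $(S,d^\alpha)$ embeds isometrically in Euclidean space.

Say that $v$ is **isolated** in $S$ if no other vertex of $S$ is within distance $R$ of it.

**Lemma 1** *Let $k\ge a$, $\epsilon\in(0,1)$, $R\triangleq\lceil(32k/\epsilon)^{2k}\rceil$ and $Q\triangleq\lceil 8aq/\epsilon\rceil$. For every graph $G$ and every $\mu\in\mathcal M_{k,R}(G)$, there is $\nu\in\mathcal S_k$ such that:*

1. *$\|\nu-\mu\|_G\le\epsilon/2$;*
2. *$\nu_S=\nu_v\otimes\nu_{S\setminus v}$ whenever $v$ is isolated in $S$;*
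3. *every entry of every $\nu_v$ is a positive multiple of $1/Q$.*

*Proof:* Let $d\triangleq\min(d_G,R+1)$ and $\rho\triangleq16k/\epsilon$. For $|S|\le k$, embed $(S,d^{1/(2k)})$ in $\mathbb R^k$. Let centers arrive by a homogeneous Poisson process in space and time. Assign each point to the first center within distance $\rho$ of it. The law of this partition of $S$ does not depend on the embedding, since any two embeddings differ by an isometry. Hence these laws agree under restriction to subsets.

Each block has Euclidean diameter at most $2\rho$, so it is $(k,R)$-local. Label the blocks independently according to $\mu$. This defines a member of $\mathcal S_k$. It satisfies item 2, because an isolated vertex is always alone in its block.

The points of a clique are at mutual distance one. The union of their $\rho$-balls lies in a ball of radius $\rho+1$, and the intersection contains a ball of radius $\rho-1$. So the clique lies in one block with probability at least $((\rho-1)/(\rho+1))^k\ge1-\epsilon/8$. Its marginal is thus within $\epsilon/4$ of $\mu_C$.

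Let $\tau\triangleq\epsilon/(8a)$. As $q/Q\le\tau$, there is a distribution $\kappa_v$ for which $(1-\tau)\mu_v+\tau\kappa_v$ satisfies item 3. Resample each label independently from $\kappa_v$ with probability $\tau$. This preserves consistency and item 2, and moves each clique marginal by at most $2a\tau=\epsilon/4$. □

The second step needs some harmonic analysis. For a function $f$ on a product probability space, let

$$f^{=T}\triangleq\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\mathbb E[f\mid x_U]$$

be its orthogonal Efron–Stein components, and let $f^{=s}\triangleq\sum_{|T|=s}f^{=T}$.

We use the following weakened form of Theorem 1.5 of Keller et al. (2023). Let $A$ have measure $\alpha>0$ in a power of a finite probability space. Let $t>1$ and $1\le s\le\frac14\log(1/\alpha)$. Suppose that fixing any $j\le s$ coordinates leaves $A$ with conditional measure at most $t^j\alpha$. Then $f=\mathbb 1_A/\alpha$ satisfies

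$$\|f^{=s}\|_2^2\le\bigl(C_0\,t^4\log(1/\alpha)\bigr)^s,\tag{2}$$

where $C_0$ is an absolute constant. For larger $s$ we have trivially $\|f^{=s}\|_2^2\le1/\alpha\le e^{4s}$. Products of different finite uniform spaces are also covered, by pulling back to a power of a common one.

The next lemma combines (2) with a partition into spread rectangles, in the manner of Göös et al. (2016), Kothari et al. (2017) and Fei et al. (2025). It also uses the convolution estimate for quasirandom groups (Gowers, 2008; Babai et al., 2008). Densities and expectations on groups refer to the uniform measure.

**Lemma 2** *Fix $c,K\ge1$, $\delta\in(0,1)$ and an integer $h\ge200(c+1)/\delta$. Let $H=\prod_iH_i$ be a product of at most $n$ finite groups, whose nontrivial irreducible representations all have dimension at least $d\triangleq n^{\delta/8}/2$. For $|T|\le h$, let $\phi_T\le K$ be probability densities on $H_T\triangleq\prod_{i\in T}H_i$ that agree under marginalization. Put $D\triangleq\sum_{|T|\le h}\phi_T^{=T}$.*

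*Then $\mathbb E[D\mid x_T]=\phi_T$ for $|T|\le h$. Moreover, if $M:H\times H\to[0,K]$ is a sum of at most $n^c+1$ nonnegative rank-one matrices, then*

$$\mathbb E_{g,g'}\,D(gg')M(g,g')\ge-o(1).$$

*Proof:* Consistency gives $\phi_T^{=U}=\phi_U^{=U}$ for $U\subseteq T$, which proves the first claim. Note also that $|D^{=T}|\le2^hK$. Put $\sigma\triangleq n^{\delta/100}$.

*Partitioning a rectangle.* A *piece* is a nonempty rectangle $A\times A'\subseteq H\times H$, together with a set $I$ of coordinates on which each side is constant. Define

$$\omega\triangleq\frac{|A||A'|}{|H_{I^c}|^2}\le1,\qquad\Phi\triangleq\bigl(\sigma^{|I|}/\omega\bigr)^{1/2}.$$

The piece is *spread* if, on each side and for each nonempty $T\subseteq I^c$, no value of $g_T$ has frequency above $(4\sigma)^{|T|}/|H_T|$.

Suppose that this fails, say in $A$. Let $A_1\subseteq A$ be the set with the offending value, and let $p\triangleq|A_1|/|A|$. Split the piece as follows, discarding empty sets.

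- Keep $(A\setminus A_1)\times A'$, with the same $I$. It has share $1-p$ and potential $\Phi/\sqrt{1-p}$.
- Divide $A_1\times A'$ according to the value $\beta$ of $g'_T$, and replace $I$ by $I\cup T$. If $\beta$ has frequency $p_\beta$ in $A'$, its piece has share $pp_\beta$, and $\omega$ is multiplied by $pp_\beta|H_T|^2$. Its potential is therefore at most $2^{-|T|}\Phi/\sqrt{p_\beta|H_T|}$.

Since $\sum_\beta\sqrt{p_\beta/|H_T|}\le1$, the average potential after the split is at most $(\sqrt{1-p}+p/2)\Phi\le\Phi$. Every split shrinks a side or enlarges $I$, so the process ends. Starting from $I=\emptyset$, any rectangle of measure $\omega_0$ is thus partitioned into spread pieces of average potential at most $\omega_0^{-1/2}$.

*Evaluating a spread piece.* Suppose first that $\Phi\le n^{2h}$. Then $|I|\le400h/\delta$, and each side has measure at least $n^{-4h}$ in $H_{I^c}$. Let $f,f'$ be the densities of the two sides there. On the piece, $gg'$ is constant on $I$ and has density $f*f'$ on $H_{I^c}$.

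The component indexed by $U$ is carried by the irreducible representations that are nontrivial exactly on $U$. These have dimension at least $d^{|U|}$. Plancherel's formula, $\|F\|_2^2=\sum_\varrho\dim\varrho\,\|\hat F(\varrho)\|_{\rm HS}^2$, and submultiplicativity of the Hilbert–Schmidt norm give

$$\|(f*f')^{=U}\|_2\le d^{-|U|/2}\|f^{=U}\|_2\|f'^{=U}\|_2 .$$

With the coordinates in $I$ fixed, $D^{=T}$ is orthogonal to all components except $U=T\setminus I$. By Cauchy–Schwarz and (2) with $t=4\sigma$,

$$\sum_{T\not\subseteq I}\bigl|\mathbb E[D^{=T}(gg')\mid\text{piece}]\bigr|\le2^{|I|+h}K\sum_{s=1}^hd^{-s/2}\|f^{=s}\|_2\|f'^{=s}\|_2\le\eta,$$

where $\eta=O(n^{\delta/25-\delta/16}\log n)=o(1)$ does not depend on the piece.

If $|I|\le h$, the terms with $T\subseteq I$ sum to $\phi_I\ge0$. If $|I|>h$, they sum to $O(1)$, while $\Phi\ge\sigma^{h/2}$. In the remaining case $\Phi>n^{2h}$, we use $|D|=O(n^h)$. So every spread piece satisfies

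$$\mathbb E[D(gg')\mid\text{piece}]\ge-\eta-O(\sigma^{-h/2}\Phi).$$

*Summing.* Averaging over the pieces of any rectangle gives

$$\mathbb E\bigl[(D(gg')+\eta)\mathbb 1_{A\times A'}\bigr]\ge-O(\sigma^{-h/2}\omega_0^{1/2})\ge-O(n^{-c-1}).$$

Each rank-one term of $M$ is at most $K$. It is therefore $K$ times a product of two $[0,1]$-valued functions, and so $K$ times an average of indicators of rectangles. Summing over the terms yields $\mathbb E[DM]\ge-\eta K-O(1/n)$. □

We can now prove the main result. The groups in Lemma 2 will permute the instance's own variables, which is why no padding or gadget is needed.

**Theorem 3** *Fix $q,a$, $c\ge1$ and $\delta\in(0,1)$. There is $k=O(a/\delta+c/\delta^2)$ such that the following holds for every fixed $\epsilon\in(0,1)$, with $R\triangleq\lceil(32k/\epsilon)^{2k}\rceil$.*

*Let $\bar{\mathcal Z}$ be an outer polytope of size at most $n^c$. Let $G$ be a graph whose balls of radius $2R$ have at most $n^{1-\delta}$ vertices, and let $\mu\in\mathcal M_{k,R}(G)$. Then, with probability $1-o(1)$ over $\pi$,*

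$$\min_{z\in\pi\bar{\mathcal Z}}\|z-\mu\|_G\le\epsilon.$$

*Proof:* Put $h\triangleq\max(a,\lceil200(c+1)/\delta\rceil)$, $t\triangleq\lceil4h/\delta\rceil$, $k\triangleq h+2t$ and $b\triangleq\lfloor n^{\delta/8}\rfloor$. Take $\nu$ from Lemma 1, and call $\nu_v$ the *type* of $v$. There are at most $Q^q$ types.

*Step 1: arranging the vertices in rows.* Declare *spare* all vertices whose type occurs fewer than $n^{1-\delta/4}$ times. Declare fewer than $b$ vertices of each other type spare as well, so that the number remaining is divisible by $b$. Split the remaining vertices of each type uniformly at random into numbered rows of size $b$. There are $(1-o(1))n/b$ rows and only $O(n^{1-\delta/4})$ spare vertices. We can therefore add the spare vertices to distinct rows, chosen in advance. Row $V_i$ now has $b$ vertices of one type $p_i$, and at most one more vertex.

Fix $h$ rows and reveal their vertices one at a time, spare ones first. Call a non-spare vertex a *hit* if it is within distance $2R$ of an earlier vertex. Each hit has conditional probability $O(b\,n^{1-\delta}/n^{1-\delta/4})$. So $t$ or more hits occur with probability $O((b^2n^{-3\delta/4})^t)=O(n^{-2h})$. By a union bound, we may fix an arrangement in which every set of $h$ rows has fewer than $t$ hits.

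For a vertex set $W$, let $W^\circ$ be its set of non-isolated vertices. Suppose that $W$ is a union of $h$ rows. If a vertex of $W^\circ$ is neither spare nor a hit, then it is within distance $R$ of a later vertex, which is a hit. Two such vertices cannot share that hit, because the later of the two would itself be a hit. Hence $|W^\circ|\le h+2t=k$. The same bound holds for subsets of $W$.

*Step 2: distributions on rows.* For $W$ contained in $h$ rows, put

$$P_W\triangleq\nu_{W^\circ}\otimes\bigotimes_{v\in W\setminus W^\circ}\nu_v.$$

By item 2 of Lemma 1, these distributions agree under marginalization, and $P_C=\nu_C$ for cliques. Let $U_W$ label each vertex of row $i$ independently from $p_i$. By item 3, $P_W\le K\,U_W$ with $K\triangleq Q^{k+h}$.

*Step 3: passing to groups.* Let $H_i$ be the alternating group on $V_i$. For large $n$, its nontrivial irreducible representations have dimension at least $b-1\ge n^{\delta/8}/2$. Fix $y^0\in\mathcal Y$ whose label counts on each $V_i$ are within one of $|V_i|p_i$. Given a labeling $u$ of $V_i$, choose $x_i\in H_i$ uniformly among the elements that minimize the Hamming distance between $x_iy^0$ and $u$ on that row.

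This rule commutes with the action of $H_i$. So if $u\sim U_{V_i}$, then $x_i$ is uniform, and all vertices of the row have the same probability of disagreement. Since $b>q$, the group reaches every rearrangement of $y^0$ on the row. The minimum distance is thus half the $\ell_1$ distance between the two vectors of label counts, and has mean $O(\sqrt b)$. Each vertex therefore disagrees with probability $O(b^{-1/2})$.

For a set $T$ of at most $h$ rows with union $W$, draw $u\sim P_W$ and apply the rule independently in each row. The resulting densities $\phi_T$ agree under marginalization and are at most $K$. Let $D$ be given by Lemma 2, and set

$$\nu'\triangleq\mathbb E_x\bigl[D(x)\,\zeta(xy^0)\bigr].$$

A clique $C$ meets a set $T$ of at most $h$ rows, and $\nu'_C$ is the law of $(xy^0)_C$ under $\phi_T$. Since $P_W\le KU_W$, we get $\|\nu'-\nu\|_G=O(b^{-1/2})$.

*Step 4: duality.* For $g\in H$, let $e(g)\triangleq\min_{z\in g\bar{\mathcal Z}}\|z-\nu'\|_G$. By duality there is $\theta_g$, supported on cliques and with $\sum_C\|\theta_{g,C}\|_\infty\le1$, such that

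$$e(g)=\theta_g^\top\nu'-\lambda(g),\qquad\lambda(g)\triangleq\max_{z\in\bar{\mathcal Z}}\theta_g^\top(gz).$$

Let $M(g,g')\triangleq\lambda(g)-\theta_g^\top\zeta(gg'y^0)\in[0,2]$. This is the slack of the valid inequality $\theta_g^\top(gz)\le\lambda(g)$ at the point $\zeta(g'y^0)\in\bar{\mathcal Z}$. So Lemma 2 applies to $M$. For fixed $g$ the product $gg'$ is uniform, and $\mathbb ED=1$. Hence

$$-o(1)\le\mathbb E\,D(gg')M(g,g')=\mathbb E_g\bigl[\lambda(g)-\theta_g^\top\nu'\bigr]=-\mathbb E_g\,e(g).$$

This bound holds uniformly with any $\pi_0\bar{\mathcal Z}$ in place of $\bar{\mathcal Z}$, and $\pi=g\pi_0$ is uniform when $\pi_0$ is. Markov's inequality and $\|\nu'-\mu\|_G\le\epsilon/2+o(1)$ complete the proof. □

There is an immediate converse. If $G$ has degree at most $\Delta\ge2$, a set of diameter at most $R$ has at most $\Delta^{R+1}$ vertices. So one concise Sherali–Adams polytope is at least as tight as $\mathcal M_R(G)$ for all such graphs at once.

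For the rest of Secs. 3 and 4, graphs have degree at most a fixed $\Delta\ge2$. We take $k$ and $R$ from Theorem 3 with $\delta=1/2$, so that $k=O(a+c)$, and write $\mathcal M\triangleq\mathcal M_{k,R}(G)$.

**Corollary 4** *Let $\bar{\mathcal Z}$ have size at most $n^c$, let $\theta$ be $B$-bounded, and let $y\in\mathcal Y$. With probability $1-o(1)$,*

$$r_{\mathcal M}(\theta,y)\le r_{\pi\bar{\mathcal Z}}(\theta,y)+2\epsilon Bn.$$

*The same holds in expectation over $\pi$, with an extra $o(n)$.*

*Proof:* Apply Theorem 3 to the maximizer in $r_{\mathcal M}$. The loss-augmented objective is $(B+1)n$-Lipschitz for $\|\cdot\|_G$. Both hinge losses lie in $[0,3Bn]$. □

### 3.2. Replacing the LP by Local Computation

A predictor has **radius** $s$ if its output at each vertex depends only on the input within distance $s$. Liang et al. (2008) studied when such predictors can replace structured inference. We now show that they can replace every concise LP.

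For this we solve $\mathcal M$ locally by multiplicative weights. Local LP solvers go back at least to Kuhn et al. (2006) and Yoshida (2011). We give a version that returns an exactly feasible point.

Introduce a variable $\xi_{S,\alpha}\in[0,1]$ for each local set $S$ and each $\alpha\in(\Sigma\setminus\{0\})^S$. For $\beta\in\Sigma^S$, expand $\prod_{v\in S}\mathbb I(y_v=\beta_v)$ using $\mathbb I(y_v=0)=1-\sum_{j\ne0}\mathbb I(y_v=j)$. Replace each nonconstant monomial by its variable, and call the result $\mu[\xi]_S(\beta)$.

Then $\mu[\xi]$ is a consistent family of signed measures of total mass one. Its entries are affine in $\xi$ and at most $q^k$ in absolute value. Every member of $\mathcal M$ has this form.

Give each vertex $v$ a list $\mathcal F_v$, consisting of the zero function and all functions $-\mu[\xi]_S(\beta)$ with $S\ni v$. The lists have length at most $N$, where $\log N=O(kR\log(q\Delta))$. Put $e_v(\xi)\triangleq\max_{f\in\mathcal F_v}f(\xi)$.

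**Algorithm 1** (Local Decoder)

1. Set $\tau\triangleq\epsilon/(4q^{3k})$, $\Lambda\triangleq2q^{2k}B/\tau$ and $\Gamma\triangleq\lceil C_1q^{12k}\epsilon^{-4}\log N\rceil$, for a large absolute constant $C_1$.
2. In rounds $j=1,\dots,\Gamma$, each vertex forms a mixture $f_v^j$ of its list by exponential weights, with past gains $f(\xi^1),\dots,f(\xi^{j-1})$. Then $\xi^j$ maximizes $\theta^\top\mu[\xi]-\Lambda\sum_vf_v^j(\xi)$ over the box, coordinate by coordinate.
3. Let $\bar\xi$ be the average iterate. Call $v$ *bad* if $e_v(\bar\xi)>\tau$. Let $\mu'$ be the image of $\mu[\bar\xi]$ under resetting the labels of bad vertices to $0$.
4. Return $\hat\mu\triangleq(1-q^k\tau)\mu'+q^k\tau\cdot\text{uniform}$.

Sampling each label from $\hat\mu_v$ gives expected Hamming loss $\ell(\hat\mu;y)$.

**Proposition 5** *On $B$-bounded scores, Algorithm 1 uses $O(n)$ operations and has radius $(qk/\epsilon)^{O(k)}\log\Delta$. It returns $\hat\mu\in\mathcal M$ with $\theta^\top\hat\mu\ge\max_{\mu\in\mathcal M}\theta^\top\mu-\epsilon Bn$. Consequently, for every $y$ and every $\bar{\mathcal Z}$ of size at most $n^c$, with probability $1-o(1)$,*

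$$\ell(\hat\mu;y)\le r_{\pi\bar{\mathcal Z}}(\theta,y)+3\epsilon Bn.\tag{3}$$

*Proof:* Each round passes information a distance $O(R)$ and does constant work per vertex. This gives the claims on time and radius.

Let $\mu^*\in\mathcal M$ be optimal. All list functions are nonpositive at $\mu^*$, so the maximum in each round is at least $\theta^\top\mu^*$. Exponential weights has average regret $O(q^k\sqrt{\log N/\Gamma})$ (Freund & Schapire, 1997), which is at most $\epsilon B/(2\Lambda)$. Averaging over the rounds gives

$$\theta^\top\mu[\bar\xi]-\Lambda\sum_ve_v(\bar\xi)\ge\theta^\top\mu^*-\epsilon Bn/2.$$

Blocks have $\ell_1$ norm at most $q^{2k}$, both before and after resetting. So step 3 loses at most $2q^{2k}B=\Lambda\tau$ per bad vertex, and at most $\Lambda\sum_ve_v(\bar\xi)$ in total.

Every entry of $\mu'$ is $0$, $1$, or an entry of $\mu[\bar\xi]$ on a set without bad vertices. It is therefore at least $-\tau$. Step 4 makes all entries nonnegative, and loses at most $2q^{3k}\tau Bn=\epsilon Bn/2$. Finally, (3) follows from (1) and Corollary 4. □

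### 3.3. Risk Bounds

Let $(X,Y)$ have an arbitrary distribution. The input $X$ determines a graph $G$ and a matrix $\mathbf F$ of feature vectors $\mathbf f_{C,\alpha}$ for its cliques. Normalize these so that $\sum_{C\ni v}\max_\alpha\|\mathbf f_{C,\alpha}\|_2\le1$ for each $v$. Then $\theta=\mathbf F^\top\mathbf w$ is $B$-bounded whenever $\|\mathbf w\|_2\le B$. The best guarantee available from a relaxation of size $n^c$ is

$$\mathcal R_c\triangleq\inf_{\operatorname{size}(\bar{\mathcal Z})\le n^c}\ \inf_{\|\mathbf w\|_2\le B}\ \frac1n\,\mathbb E\,r_{\pi\bar{\mathcal Z}}(\mathbf F^\top\mathbf w,Y).$$

The polytope in this infimum may depend on the data distribution.

We train on $m$ independent examples by the online subgradient method, as Martins et al. (2009) do, but with Algorithm 1 for inference. Start at $\mathbf w_1=0$. On example $t$, run Algorithm 1 on the loss-augmented scores, which are $2B$-bounded, to get $\mu_t$. Subtract $B/(2\sqrt m)$ times $\mathbf F_t(\mu_t-\zeta(y_t))/n$ from $\mathbf w_t$, and project onto the ball. Let $\hat{\mathbf w}$ be the average of $\mathbf w_1,\dots,\mathbf w_m$.

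**Theorem 6** *Let $\hat\mu$ be the output of Algorithm 1 on a fresh input with weights $\hat{\mathbf w}$. Then*

$$\frac1n\,\mathbb E\,\ell(\hat\mu;Y)\le\mathcal R_c+5\epsilon B+\frac{2B}{\sqrt m}+o(1).$$

*Proof:* Write $r_t(\mathbf w)\triangleq r_{\mathcal M}(\mathbf F_t^\top\mathbf w,y_t)/n$, and let $r(\mathbf w)$ be its mean. The affine function

$$g_t(\mathbf w)\triangleq\bigl[\mathbf w^\top\mathbf F_t(\mu_t-\zeta(y_t))+\ell(\mu_t;y_t)\bigr]/n$$

is at most $r_t$ everywhere. By Proposition 5, $g_t(\mathbf w_t)\ge r_t(\mathbf w_t)-2\epsilon B$. Its gradient has norm at most $2$, so the iterates have average regret at most $2B/\sqrt m$ on the functions $g_t$ (Zinkevich, 2003).

Since $\mathbf w_t$ is independent of example $t$ and $r$ is convex,

$$\mathbb E\,r(\hat{\mathbf w})\le\inf_{\|\mathbf w\|_2\le B}r(\mathbf w)+2\epsilon B+2B/\sqrt m.$$

Corollary 4 bounds the infimum by $\mathcal R_c+2\epsilon B+o(1)$. By (1) and Proposition 5, decoding adds at most $\epsilon B$. □

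Now consider a **task**, meaning a sequence of distributions indexed by $n$. Its inputs are graphs of degree at most $\Delta$ with observations attached to cliques. A **local scoring rule** is one for which, for some constants $s$ and $B$, the scores are $B$-bounded on the power graph $G^s$ and each block depends only on the input within distance $s$.

**Corollary 7** *(a) For any features as above,*

$$\lim_{c\to\infty}\limsup_n\mathcal R_c=\lim_{R\to\infty}\limsup_n\inf_{\|\mathbf w\|_2\le B}\frac1n\,\mathbb E\,r_{\mathcal M_R(G)}(\mathbf F^\top\mathbf w,Y).$$

*In particular, concise polytopes approach the optimal hinge risk of exact learning if and only if local polytopes do.*

*(b) The following are equivalent for a task.*

- *For every $\epsilon>0$, some local scoring rule and some concise polytopes give $\mathbb E\,r_{\pi\bar{\mathcal Z}}\le\epsilon n$ for all large $n$.*
- *For every $\epsilon>0$, some constant-radius predictor has Hamming risk at most $\epsilon n$ for all large $n$.*

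*Proof:* In (a), one inequality follows from Corollary 4 and $r_{\mathcal M_R(G)}\le r_{\mathcal M_{k,R}(G)}$. The other is the converse noted after Theorem 3.

For (b), compose the scoring rule with Algorithm 1 on $G^s$ and use (3). Choosing the most probable label at each vertex at most doubles the loss. Conversely, give score $1$ to each predicted label and $0$ to all other parts. Over any outer polytope, the hinge loss is then twice the number of errors. □

## 4. Dependency Parsing

A parser must also output a tree, which is a global hard constraint. We show that the guarantee (3) survives it.

As in the pruned models of Martins et al. (2009), each word has a bounded list of candidate parents. Label $0$ attaches the word to the root, and each other label selects a candidate among the other words. Let $G$ join each word to its candidates and to the words with which it shares a factor, and assume that $G$ has bounded degree. This covers sibling, grandparent and valency features at non-root heads. It does not cover features that involve unboundedly many words, such as projectivity.

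For a set $U$ of words, let $z(U)$ be the total unary mass on arcs inside $U$. The arborescence polytope is described by $z(U)\le|U|-1$ for all nonempty $U$ (Edmonds, 1967), and connected sets $U$ suffice. Let $\mathcal T$ be the set defined by these inequalities.

We consider relaxations $\pi\bar{\mathcal Z}\cap\mathcal T$, which combine any concise treatment of the factors with the exact tree polytope. Replacing $\mathcal T$ by a flow relaxation only increases the hinge loss.

**Proposition 8** *For every $c$, $B$ and integer $L\ge2$, there is a constant-radius decoder with the following property. For all $B$-bounded $\theta$, every parse $y$ and every $\bar{\mathcal Z}$ of size at most $n^c$, with probability $1-o(1)$,*

$$\ell(\hat\mu;y)\le r_{\pi\bar{\mathcal Z}\cap\mathcal T}(\theta,y)+7Bn/L.$$

*Proof:* Run Algorithm 1 with $\epsilon\triangleq1/(2L^2)$. Add to $\mathcal F_v$ the functions $(\mu[\xi](U)-|U|+1)/L$ for connected $U\ni v$ with $|U|\le L$. They are bounded by $q$, involve only vertices within distance $L\le R$ of $v$, and preserve the bound on $\log N$. All list functions are nonpositive at the point mass on $y$. Using that point as $\mu^*$ in the proof of Proposition 5 gives $\hat\mu\in\mathcal M$ and $\theta^\top\hat\mu\ge\theta^\top\zeta(y)-\epsilon Bn$.

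Let $U$ be connected with $|U|\le L$. If $U$ has no bad vertex, then $\hat\mu(U)\le|U|-1+L\tau+q^k\tau$. If it has one, that word attaches to the root with probability at least $1-q^k\tau$. In both cases $\hat\mu(U)\le|U|-1+L\epsilon$.

With probability $1-o(1)$, Theorem 3 gives $z\in\pi\bar{\mathcal Z}$ with $\|z-\hat\mu\|_G\le\epsilon$. Then $z(U)\le|U|-1+1/L$ for these sets. Put

$$z'\triangleq(1-1/L)\,z+\zeta(0,\dots,0)/L\in\pi\bar{\mathcal Z}.$$

For $2\le|U|\le L$ we have $z'(U)\le(1-1/L)(|U|-1+1/L)\le|U|-1$. For $|U|>L$ we have $z'(U)\le(1-1/L)|U|\le|U|-1$. Singletons contain no arcs. So $z'\in\mathcal T$, and $\|z'-\hat\mu\|_G\le3/L$. Evaluating the hinge objective at $z'$ gives

$$r_{\pi\bar{\mathcal Z}\cap\mathcal T}(\theta,y)\ge\ell(\hat\mu;y)-\epsilon Bn-3(B+1)n/L\ge\ell(\hat\mu;y)-7Bn/L.\qquad\square$$

The sampled parents need not form a tree. Projecting them to a nearest tree, which is one arborescence computation, at most doubles the Hamming loss.

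## 5. Examples

We first show that the exponent in the radius is optimal. The argument adapts the double simplices of Enflo (1969).

**Proposition 9** *Let $q=a=2$, $k\ge2$, $J\ge1$ and $R=2^{J-1}$. There are a graph $G$ and $\mu\in\mathcal M_R(G)$ such that every $\nu\in\mathcal S_{2k}$ satisfies*

$$\|\nu-\mu\|_G\ge(1-1/k)^J\ge(2R)^{-2/k}.$$

*Proof:* Put $s\triangleq2k^J$. Let $G$ be the torus $\mathbb Z_{4R}^s$, with edges at $\ell_\infty$ distance one. Extend each binary labeling $y$ from $\{0,\dots,4R-1\}^s$ to $\mathbb Z^s$ by $\tilde y(u+4Re_i)=1-\tilde y(u)$.

A set of diameter at most $R$ has a lift to $\mathbb Z^s$ of the same diameter, because $3R<4R$. The lift is unique up to translation by $4R\mathbb Z^s$. Let $\mu$ make $\tilde y$ a uniformly random constant on the lift. These distributions are well defined and consistent.

Let $f(j,t)$ be the $\nu$-probability that $\tilde y(u)\ne\tilde y(u')$, averaged over $u$ in one period and over all $u'$ that differ from $u$ by $\pm t$ in exactly $j$ coordinates and agree with it elsewhere. Suppose that $2k$ divides $j$. Split $j$ coordinates into equal blocks $A_1,\dots,A_k,A'_1,\dots,A'_k$, with unions $A$ and $A'$. Define

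$$u_i\triangleq t\mathbb 1_{A'}+2t\mathbb 1_{A_i},\qquad u'_i\triangleq t\mathbb 1_A+2t\mathbb 1_{A'_i}.$$

Pairs across the two families have parameters $(j,t)$. Pairs within a family have parameters $(j/k,2t)$.

If the families contain $\alpha$ and $\alpha'$ ones, the disagreements across them exceed those within them by $(\alpha-\alpha')^2\ge0$. These $2k$ points have a joint law under $\nu$. Averaging over translations and signed permutations of the coordinates gives

$$k(k-1)f(j/k,2t)\le k^2f(j,t).$$

Iterating, $f(s,1)\ge(1-1/k)^Jf(2,2R)$.

The points $u$ and $u+4Re_1$ always disagree, and both differ from $u+2R(e_1+e_2)$ with parameters $(2,2R)$. Averaging as before gives $f(2,2R)\ge1/2$. Under $\mu$, the ends of a lifted edge never disagree. So $\|\nu-\mu\|_G\ge2f(s,1)\ge(1-1/k)^J$. The last inequality follows from $1-1/k\ge4^{-1/k}$. □

After padding with isolated vertices, this shows that polytopes of size $O(n^{2k})$ require radius $\Omega(\epsilon^{-k/2})$ in Theorem 3.

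The same example shows that none of the theorem's hypotheses can be dropped. Take $k=J\to\infty$, so slowly that the torus has at most $\sqrt{\log n}$ vertices. Then $\mu$ is consistent at every fixed radius, yet it is at distance at least $1/4$ from $\mathcal S_{2J}$, and hence from all true marginals.

- **Polynomial size.** The polytope $\mathcal S_{2J}$ has only slightly superpolynomial size.
- **Random numbering.** A concise polytope can require a joint distribution on the first $\lceil\log_2n\rceil$ variables. It stays away from $\mu$ if the torus is placed there.
- **Small balls.** Replace each vertex of the torus by a clique of equally labeled copies, with classes of nearly equal size and $n$ vertices in all, and join adjacent classes completely. Balls of fixed radius have $o(n)$ vertices. Yet $\lceil\log_2n\rceil$ random variables meet every class with high probability, so the same polytope stays away from $\mu$.

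Finally, we strengthen the example of Kulesza and Pereira (2007) from one relaxation and one feature map to all concise relaxations and all local scoring rules.

**Proposition 10** *There is a task with $q=2$ and $a=3$ on which a local scoring rule has zero hinge loss under a polynomial-size semidefinite relaxation, and hence under exact inference. On this task, every local scoring rule and every concise outer polytope give $\mathbb E\,r_{\pi\bar{\mathcal Z}}\ge(1/2-o(1))n$.*

*Proof:* For $n$ divisible by $6$, take a cubic graph with Laplacian spectral gap at least a constant $\gamma>0$, and a partition of its vertices into triples. Choose them so that, for each fixed radius, all but $o(n)$ neighborhoods in the combined hypergraph are acyclic. Independent random choices have both properties with high probability. Let $Y$ be uniform, and let the input reveal its parity on every edge and every triple.

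Give score $-\max(3,5/\gamma)$ to each violated parity. Use $\mathcal S_3$, with the added constraint that the correlation matrix of the labels, written as signs, is positive semidefinite. Consider a feasible point, and let $e$ and $e'$ be its expected numbers of violated edges and triples.

Let $s_v=\pm1$ indicate agreement with $Y_v$. The $s_v$ have Gram vectors $w_v$ with $\|w_u-w_v\|^2=4\Pr(s_u\ne s_v)$. If $\bar w$ is their mean, the spectral gap gives $\sum_v\|w_v-\bar w\|^2\le4e/\gamma$. On a triple, $s$ is nonconstant with probability at most $\frac38\sum_v\|w_v-\bar w\|^2$, summed over that triple. A triple containing an error either has nonconstant $s$ or violates its parity. Hence $\ell\le9e/(2\gamma)+3e'$, and the hinge loss is zero.

Now let $v$ have an acyclic neighborhood. Working outward from $v$, we can build a set that contains $v$ and meets every visible hyperedge in an even number of vertices. Flipping $Y$ on this set preserves the visible input. So every constant-radius predictor errs at $v$ with probability $1/2$. Apply (3), with $\epsilon$ arbitrarily small, to the composition of the scoring rule with Algorithm 1. □

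## 6. Conclusions

On sparse graphs, polynomial size and constant radius give the same approximation power on each instance. The risk guarantee of any concise relaxation can therefore be met by a local predictor. Obtaining a better guarantee requires leaving this framework, for example through non-local features, unbounded scores, a polytope tailored to the graph, or a semidefinite relaxation.

The results are asymptotic and allow a small error per variable, and the constants in Algorithm 1 are far too large for practical use. They concern the hinge loss that relaxed training minimizes, and do not rule out an LP that predicts well without a margin. Proposition 9 settles the radius needed by polytopes. Whether predictors can use a smaller one remains open.

## References

Babai, L., Nikolov, N., & Pyber, L. (2008). Product growth and mixing in finite groups. *SODA*.

Chan, S. O., Lee, J. R., Raghavendra, P., & Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, *63*.

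Charikar, M., Chekuri, C., Goel, A., Guha, S., & Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.

Charikar, M., Makarychev, K., & Makarychev, Y. (2009). Integrality gaps for Sherali–Adams relaxations. *STOC*.

Deza, M., & Maehara, H. (1990). Metric transforms and Euclidean embeddings. *Trans. Amer. Math. Soc.*, *317*, 661–671.

Edmonds, J. (1967). Optimum branchings. *J. Res. National Bureau of Standards*, *71B*, 233–240.

Enflo, P. (1969). On a problem of Smirnov. *Ark. Mat.*, *8*, 107–109.

Fei, Y., Minzer, D., & Wang, S. (2025). A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399.

Freund, Y., & Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, *55*, 119–139.

Ghosh, M., & Tulsiani, M. (2018). From weak to strong linear programming gaps for all constraint satisfaction problems. *Theory of Computing*, *14*(10), 1–33.

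Göös, M., Lovett, S., Meka, R., Watson, T., & Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM J. Comput.*, *45*.

Gowers, W. T. (2008). Quasirandom groups. *Combin. Probab. Comput.*, *17*, 363–387.

Keller, N., Lifshitz, N., & Marcus, O. (2023). Sharp hypercontractivity for global functions. arXiv:2307.01356, version of July 2023.

Kothari, P. K., & Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Kothari, P. K., Meka, R., & Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*.

Kuhn, F., Moscibroda, T., & Wattenhofer, R. (2006). The price of being near-sighted. *SODA*.

Kulesza, A., & Pereira, F. (2007). Structured learning with approximate inference. *NIPS*.

Liang, P., Daumé, H., & Klein, D. (2008). Structure compilation: Trading structure for features. *ICML*.

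Martins, A. F. T., Smith, N. A., & Xing, E. P. (2009). Polyhedral outer approximations with application to natural language parsing. *ICML*.

Meshi, O., Mahdavi, M., Weller, A., & Sontag, D. (2016). Train and test tightness of LP relaxations in structured prediction. *ICML*.

Pelleriti, N., & Pokutta, S. (2026). Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Sherali, H. D., & Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, *3*, 411–430.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, *43*, 441–466.

Yoshida, Y. (2011). Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*.

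Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
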